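# Generic Identification of Linear SCMs with Feedback and Gaussian Noise: A Complete Criterion for Graphs without Two-Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

An acyclic linear structural causal model (SCM) with Gaussian noise is known to be determined by its distribution and causal order, provided that its confounders are independent, have no Gaussian component, and have linearly independent loadings. We keep these conditions and allow feedback loops of any length greater than two. For a known graph, we determine exactly which structural equations are generically unique. The equation of a variable is generically unique if and only if the variable lies in no *feedback module*: a strongly connected set of two or more observed variables that contains no unshielded collider and whose members all have the same outside causes. With $r$ maximal modules, almost every SCM on the graph has a finite equivalence class whose size is a multiple of $2^r$, and the class is a singleton if $r=0$. Stability is not imposed. The modules can be found in polynomial time. Without confounders, this settles generic identifiability for all linear Gaussian models with independent errors and no two-cycles.

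## 1 Introduction

Prices and quantities, or genes and their regulators, act on each other through feedback. To predict an intervention in such a system, one needs its structural equations. With feedback, these cannot be found by regressing each variable on its causes, even when the causal graph is known. Hidden confounders add a second obstacle.

Sanjaroon & Ramazi (2025) removed the second obstacle for Gaussian noise. When the confounders have no Gaussian component and have linearly independent loadings, their contribution can be separated from that of the noise. The authors concluded that at most $n!$ SCMs on $n$ variables share a distribution, and that the causal order selects one of them.

Their model constrains the coefficient matrix by $A_{ij}A_{ji}=0$. This forbids two variables from causing each other directly, but it permits longer loops, whereas their proofs use acyclicity. We study the whole class defined by this constraint. Both conclusions can fail in it, and we determine exactly when knowledge of the graph still selects one SCM for almost all parameter values.

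### 1.1 Related literature on linear SCMs with feedback

For Gaussian models without confounders, a single directed cycle generically admits two parameter values with the same covariance (Drton et al., 2011). Améndola et al. (2020) proved that every graph without two-cycles generically admits finitely many. Neither result says which graphs admit exactly one.

The half-trek criterion (Foygel et al., 2012) is sufficient for uniqueness, as are the rank conditions for structural vector autoregressions of Rubio-Ramírez et al. (2010). Neither applies to a strongly connected graph (Remark 2). Bacchiocchi & Kitagawa (2020) study inference when such models are identified only locally. Individual graphs can be examined by symbolic computation (Hollering et al., 2026). Ghassami et al. (2020) address the different question of when two graphs generate the same distributions.

For non-Gaussian noise, Lacerda et al. (2008) treat feedback, and Tramontano et al. (2024) give complete criteria for acyclic models with confounders. Boushehrian et al. (2026) characterize identifiability for fully observed non-Gaussian models with cycles. Their Gaussian analysis covers a single cycle. To our knowledge, no necessary and sufficient graphical condition has been published for Gaussian noise on general graphs without two-cycles.

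### 1.2 Contribution

All results concern graphs without two-cycles, Gaussian noise, and confounders satisfying the conditions above. The case of no confounders is included.

*(1)* When the graph is unknown, the bound $n!$ fails: an equivalence class can have $2^{n(n-1)/2}$ or more members (Proposition 1). *(2)* When the graph is known, we give a necessary and sufficient graphical condition for the generic uniqueness of each parameter (Theorem 1). *(3)* The main step shows that a single unshielded collider generically forces all equivalent models to decouple into two smaller systems (Theorem 2). *(4)* We give a polynomial-time algorithm for the condition (Algorithm 1).

We borrow two tools from the theory of global rigidity: stress matrices (Connelly, 2005) and a mod-two degree argument (Gortler et al., 2010). We also use the second fundamental form of a dual variety, a classical object (Griffiths & Harris, 1979). The new step is to degenerate this form and compare its determinants around directed cycles.

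Section 2 defines the model. Sections 3 and 4 treat unknown and known graphs. Section 5 compares the results with earlier ones, Section 6 gives the algorithm and examples, and Section 7 concludes. Proofs are in the Appendix.

## 2 System Model and Preliminaries

### 2.1 Notations

Let $[n]=\{1,\dots,n\}$ and let $e_1,\dots,e_n$ be the standard basis. For $S\subseteq[n]$, $\mathbb R^S$ is the space of vectors supported on $S$. Subvectors and submatrices are written $x_S$ and $F_{ST}$. We put $x\circ y=xy^\top+yx^\top$. Orthogonality of symmetric matrices refers to the trace inner product.

The *family* $\mathrm{fa}(j)$ consists of $j$ and its observed parents. The children of $v$ form the set $\mathrm{ch}(v)$. An *unshielded collider* is a triple $a\to c\leftarrow b$ with $a,b$ distinct and nonadjacent. The subgraph of $G$ induced by $J$ is $G[J]$.

### 2.2 Problem formulation

Consider the SCM

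$$X=AX+BH+CZ. \tag{1}$$

Here $X\in\mathbb R^n$ is observed, $Z\sim\mathcal N(0,I_n)$, and $C$ is diagonal with positive diagonal. The confounders $H_1,\dots,H_k$, $k\ge0$, have mean zero and variance one. They are independent of each other and of $Z$. We require that $I-A$ be invertible and that

$$A_{ij}A_{ji}=0\quad\text{for all } i,j.$$

Then $X=MH+QZ$, with $M=(I-A)^{-1}B$ and $Q=(I-A)^{-1}C$. All SCMs below satisfy the following two assumptions of Sanjaroon & Ramazi (2025).

**Assumption 1** *No confounder is distributed as the sum of a nondegenerate Gaussian variable and an independent variable.*

**Assumption 2** *The columns of $M$, equivalently of $B$, are linearly independent.*

Let $G$ be a directed graph on the observed variables and confounders. It has no self-loops, no two-cycles, and no edges into confounders. An SCM is *on $G$* if $A_{jv}=0$ unless $X_v\to X_j$, and $B_{jl}=0$ unless $H_l\to X_j$. We assume that $G$ allows $B$ to have full column rank. If nothing is known about the targets of a confounder, one joins it to every observed variable. "Almost every" refers to Lebesgue measure on the free entries of $(A,B,C)$.

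**Definition 1 (Equivalence and generic identifiability)** *Two SCMs are equivalent if they give $X$ the same distribution. SCMs that differ only in the names and signs of the confounders count as one. The graph $G$ is generically uniquely identifiable if almost every SCM on $G$ is equivalent to no other SCM on $G$.*

Put $F=C^{-1}(I-A)$ and $\tilde B=C^{-1}B$, so that (1) reads $FX=\tilde BH+Z$. The pair $(F,\tilde B)$ determines $(A,B,C)$, and $F^\top F=(QQ^\top)^{-1}$.

The next lemma is the separation result of Sanjaroon & Ramazi (2025); see also Forré (2026, Theorem 6.12). It does not need acyclicity.

**Lemma 1** *Two SCMs are equivalent if and only if, after renaming confounders and changing their signs, the confounder laws agree and*

$$F'=OF,\qquad \tilde B'=O\tilde B \tag{2}$$

*for an orthogonal matrix $O$.*

## 3 Linear SCM with Feedback and an Unknown Graph

**Proposition 1** *There is a nonempty open set of positive definite matrices $\Theta$ such that every SCM with $F^\top F=\Theta$ has an equivalence class of size at least $2^{n(n-1)/2}$ among SCMs without two-cycles.*

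This exceeds $n!$ for $n\ge3$. The count in Lemma 7 of Sanjaroon & Ramazi (2025) thus depends on acyclicity, and not only on the absence of two-cycles. From now on the graph is known.

## 4 Linear SCM with Feedback and a Known Graph

**Definition 2 (Feedback module)** *A set $J$ of at least two observed variables is a feedback module of $G$ if*

1. *$G[J]$ is strongly connected;*
2. *$G[J]$ has no unshielded collider; and*
3. *every variable outside $J$, observed or confounding, that is a parent of one member of $J$ is a parent of all members.*

**Lemma 2** *The union of two intersecting feedback modules is a feedback module. Hence the maximal feedback modules are disjoint.*

The following is our main result.

**Theorem 1** *Let $G$ have no two-cycles, and let $J_1,\dots,J_r$ be its maximal feedback modules. Under Assumptions 1 and 2, Parts 1 and 2 hold for almost every $(A,B,C)$ on $G$ and all confounder laws.*

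1. *Every equivalent SCM on $G$ has $M'=M$, after changing signs of confounders and permuting confounders that have the same children. With this labeling, it has the same structural equation for every variable outside $J_1\cup\dots\cup J_r$.*
2. *The equivalence class on $G$ has exactly $\nu_1\cdots\nu_r$ members. Each $\nu_i$ is a positive even integer depending only on the parameters inside $J_i$. The empty product is one.*

*Conversely,*

3. *if $j$ lies in a feedback module, then each free parameter in the equation of $X_j$ takes more than one value in the equivalence class, for all $(A,B,C)$ in some nonempty open set.*

Conditions 1 and 3 of Definition 2 arise from elementary arguments. The difficulty is Condition 2. An unshielded collider supplies an extra polynomial constraint, but an overdetermined system can still have several solutions. The next theorem shows that all of those solutions decouple.

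**Theorem 2** *Let $G$ be a graph on $[n]$ without two-cycles that has an unshielded collider. For almost every matrix $F$ with rows $f_j\in\mathbb R^{\mathrm{fa}(j)}$, there is a nonempty proper set $J\subset[n]$ with the following property. Every orthogonal $O$ for which $OF$ obeys the same zero restrictions is block diagonal with respect to $J$ and its complement.*

**Corollary 1** *A graph without two-cycles is generically uniquely identifiable if and only if it has no feedback module. If it has one, almost no SCM on it is unique.*

**Corollary 2** *Suppose that every directed cycle contains two variables with different sets of confounding parents. Then $G$ is generically uniquely identifiable.*

**Corollary 3** *Let $S$ be a set of observed variables that meets no feedback module. For almost every SCM on $G$, all equivalent SCMs on $G$ give the same distribution under $\mathrm{do}(X_S=x)$.*

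## 5 Comparison of Identifiability Results

**Remark 1 (Uniqueness for a known graph without two-cycles)**

- **Gaussian noise, no feedback.** The SCM is unique under Assumptions 1 and 2 (Sanjaroon & Ramazi, 2025).
- **Non-Gaussian noise, feedback, no confounders.** The edge coefficients are unique (Boushehrian et al., 2026, Theorem 1).
- **Gaussian noise, feedback.** Under Assumptions 1 and 2, the SCM is generically unique exactly when there is no feedback module. Adding confounders never creates a module, and by Corollary 2 it can remove all of them.

**Remark 2 (Earlier sufficient conditions)** Let $k=0$ and let $G$ be strongly connected. The half-trek criterion must solve its first equation with instruments that are not descendants of the corresponding variable, and there are none. The rank condition of Rubio-Ramírez et al. (2010) needs an equation with $n-1$ restrictions, which here means a variable without parents. Both criteria are therefore inconclusive. Theorem 1 decides every such graph without two-cycles.

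**Remark 3 (Stability)** As in (1), we require only that $I-A$ be invertible. Part 1 of Theorem 1 remains true if the competing SCMs must be stable. The alternative SCMs in Parts 2 and 3 may be unstable.

## 6 Finding the Feedback Modules and Numerical Examples

The algorithm marks edges that cannot lie inside a module. Its propagation step resembles the orientation rules of Meek (1995).

---

**Algorithm 1:** Finding the maximal feedback modules

1. Mark all edges out of confounders, and both edges of every unshielded collider among the observed variables.
2. Repeat until nothing changes:
   - (a) Mark each edge that lies on no directed cycle of unmarked edges.
   - (b) Whenever $v\to a$ is marked and $a\to j$ is unmarked, mark $v\to j$ if that edge exists. Otherwise mark $a\to j$.
3. Return the strongly connected components of the unmarked edges that have at least two vertices.

---

**Proposition 2** *For a graph without two-cycles, Algorithm 1 returns the maximal feedback modules in polynomial time.*

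**Example 1** With indices modulo 3, the two SCMs

$$X_j=2X_{j-1}+H+Z_j,\qquad X'_j=\tfrac12X'_{j-1}-\tfrac12H+\tfrac12Z'_j$$

are equivalent. In both, $M=-(1,1,1)^\top$, and $F^\top F$ has diagonal entries $5$ and off-diagonal entries $-2$. The cycle is a feedback module. If instead $H$ is known to affect only $X_1$ and $X_2$, Condition 3 fails and the graph is generically uniquely identifiable.

**Example 2** Take variables $0,\dots,4$, no confounders, and edges $i\to i+1$ and $i\to i+2$ modulo 5. The whole graph is a feedback module, so almost no SCM on it is unique.

Now delete the edge $0\to1$. The graph is still strongly connected. Algorithm 1 proceeds as follows.

- Step 1 marks $0\to2$ and $1\to2$.
- Rule (a) marks all remaining edges except the cycle $1\to3\to4\to1$.
- Rule (b) marks $4\to1$, because $2\to4$ is marked and $2\to1$ is absent.
- Rule (a) marks the rest.

One missing edge thus makes all 14 parameters generically unique.

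## 7 Conclusion

For linear SCMs with Gaussian noise, a known graph without two-cycles, and confounders satisfying Assumptions 1 and 2, feedback modules are the only generic obstruction to identification. They can be read off the graph, and the ambiguity stays inside them.

We have not treated two-cycles, characterized equivalence between different cyclic graphs, or evaluated the even numbers $\nu_i$.

## A Appendix

### A.1 Preliminary lemmas

**Proof of Lemma 1.** Sufficiency holds because $O^\top Z$ has the law of $Z$. For necessity we use two classical facts (Kagan et al., 1973):

- If $\sum_s g_s(u_s^\top t)$ is a polynomial near $t=0$, with continuous $g_s$ and pairwise nonparallel nonzero $u_s$, then each $g_s$ is a polynomial near $0$.
- A law whose log characteristic function is a polynomial near $0$ is Gaussian or degenerate.

Apply these to the difference of the log characteristic functions of $X$ and $X'$, grouping parallel columns. Since no confounder is Gaussian, each column of $M$ is parallel to a column of $M'$, and conversely. By Assumption 2 we may renumber so that $m'_l=c_lm_l$.

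Choose $t$ with $t^\top m_l=1$ and $t$ orthogonal to the other columns. Then $H_l$ plus an independent Gaussian has the law of $c_lH'_l$ plus an independent Gaussian. Cancel the Gaussian of smaller variance from the characteristic functions. By Assumption 1 the two variances are equal. So $H_l$ and $c_lH'_l$ have the same law, and $c_l=\pm1$.

After sign changes, $M'=M$. Comparing covariances gives $F'^\top F'=F^\top F$, so $O=F'F^{-1}$ is orthogonal. Finally, $\tilde B'=F'M=O\tilde B$. $\square$

For a graph on $[n]$ without two-cycles, put $W_j=\mathbb R^{\mathrm{fa}(j)}$. Let $\mathcal F$ be the space of matrices with rows $f_j\in W_j$, and let $d=\dim\mathcal F$. For $S\subseteq[n]$ define

$$\varphi_S(F)=\sum_{j\in S}f_jf_j^\top,\qquad T_S(F)=\sum_{j\in S}f_j\circ W_j .$$

Thus $T_S(F)$ is the image of the differential of $\varphi_S$. We omit the subscript when $S=[n]$, so $\varphi(F)=F^\top F$.

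Call $F$ *regular* if the $d$ matrices $f_j\circ e_v$, $v\in\mathrm{fa}(j)$, are linearly independent. The identity is regular because there are no two-cycles, as observed by Améndola et al. (2020). Hence almost every $F$ is regular. The Zariski closure $V_S$ of the image of $\varphi_S$ is therefore irreducible of dimension $\sum_{j\in S}|\mathrm{fa}(j)|$.

**Lemma 3** *For almost every $F\in\mathcal F$:*

1. *the fiber $\varphi^{-1}(\varphi(F))$ is finite, and its members are regular with no zero on the diagonal;*
2. *$T(F')\subseteq T(F)$ for every $F'$ in this fiber;*
3. *if $O$ is orthogonal, $OF\in\mathcal F$, and $O\mathbb R^S=\mathbb R^{S'}$, then $S=S'$.*

**Proof.** (1) The matrices that are irregular or have a zero diagonal entry form a set of dimension less than $d$. Its image lies in a proper subvariety of $V$, whose preimage is null. Fibers are compact, since $\operatorname{tr}\varphi(F)=\|F\|^2$, and regular points are isolated in them.

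(2) For almost every $F$ and every $S$, the point $\varphi_S(F)$ is nonsingular on $V_S$, with Zariski tangent space $T_S(F)$. This space contains the image of the differential of any polynomial map into $V_S$, at any preimage of that point. Take $S=[n]$.

(3) Let $F'=OF$. Then $\varphi_S(F)=\varphi_{S'}(F')$, and likewise for the complements. Outside a null set of $F$, this requires $V_S\subseteq V_{S'}$ and $V_{S^c}\subseteq V_{S'^c}$. The dimensions sum to $d$ on each side, so both inclusions are equalities. As in (2), $T_{S'}(F')\subseteq T_S(F)$.

If $j\in S'\setminus S$, the nonzero matrix $f'_j\circ f_j$ lies in both $T_{S'}(F')$ and $T_{S^c}(F)$. But $T_S(F)\cap T_{S^c}(F)=0$ by regularity. Hence $S'\subseteq S$, and the two sets have equal size. $\square$

**Proof of Proposition 1.** For each of the $2^{n(n-1)/2}$ orientations of the complete graph, $d=n(n+1)/2$. So $\varphi$ is a local diffeomorphism at $I$. Take $\Theta$ near $I$ and outside the finitely many proper subvarieties that come from graphs with a missing edge. Each orientation then gives a solution of $F'^\top F'=\Theta$ with positive diagonal and all edge coefficients nonzero. These solutions are distinct. Complete each of them by $\tilde B'=F'M$. $\square$

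### A.2 Proof of Theorem 2

A *stress* of $F$ is a symmetric matrix $\Lambda$ orthogonal to $T(F)$. Equivalently,

$$(\Lambda f_j)_v=0\qquad\text{for all } j \text{ and all } v\in\mathrm{fa}(j). \tag{3}$$

Let $N_j=\{w\in W_j:(\Lambda w)_{\mathrm{fa}(j)}=0\}$, so that $f_j\in N_j$. Say that $(F,\Lambda)$ *splits* if there is a nonempty proper $J\subset[n]$ with

$$N_j\subseteq\operatorname{span}\{f_i:i\in J\}\qquad\text{for all }j\in J. \tag{4}$$

**Step 1: reduction to splitting.** Let $m=n(n+1)/2$. Let $\Omega$ be the set of invertible $F\in\mathcal F$ for which (3) uniquely determines the $d$ entries $\Lambda_{jv}$, $v\in\mathrm{fa}(j)$, from the other $m-d$ entries. It is Zariski open and contains $I$.

The pairs $(F,\Lambda)$ with $F\in\Omega$ and $\Lambda$ a stress form an $m$-dimensional manifold, rationally parametrized by $\Omega\times\mathbb R^{m-d}$. Let $\mathcal C$ be its nonempty Zariski open subset on which every $\dim N_j$ is minimal. We shall prove that every point of $\mathcal C$ splits.

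This suffices. Almost every $F$ has a stress with $(F,\Lambda)\in\mathcal C$. If $F'=OF\in\mathcal F$, then $\Lambda$ is also a stress of $F'$ by Lemma 3(2), so $f'_j\in N_j$. By (4), $O_{JJ^c}=0$. A block triangular orthogonal matrix is block diagonal.

**Step 2: two identities on $\mathcal C$.** Fix $(F,\Lambda)\in\mathcal C$. Put $\nu=\sum_j\dim N_j$ and

$$L=\sum_j f_j\circ N_j .$$

Members of $\Omega$ are regular, so $\dim L=\nu$. By (3), the differential of the projection $\pi(F,\Lambda)=\Lambda$ has kernel $\bigoplus_jN_j$. Its image therefore has dimension $m-\nu$.

Take a smooth curve in $\mathcal C$ through $(F,\Lambda)$, and let $Y=\dot\Lambda$ at that point. Since the ranks are constant, any $w\in N_j$ extends to a smooth $w(s)\in N_j(s)$. Differentiating gives

$$(Yw+\Lambda\dot w)_{\mathrm{fa}(j)}=0. \tag{5}$$

So $u^\top Yw=0$ for all $u,w\in N_j$. The image of $d\pi$ is thus orthogonal to every $u\circ w$, and in particular lies in $L^\perp$. Comparing dimensions,

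$$\operatorname{im}d\pi=L^\perp,\qquad u\circ w\in L\quad\text{for all }u,w\in N_j. \tag{6}$$

Choose $P_j\subseteq\mathrm{fa}(j)$ with $W_j=N_j\oplus\mathbb R^{P_j}$. Since $N_j$ is the radical of $\Lambda$ on $W_j$, the matrix $\Lambda_{P_jP_j}$ has an inverse $\Gamma_j$. Define

$$q_j(Y,w)=(Yw)_{P_j}^\top\,\Gamma_j\,(Yw)_{P_j}.$$

By (5), the component of $\dot w$ in $\mathbb R^{P_j}$ is $-\Gamma_j(Yw)_{P_j}$. Differentiate $w^\top\Lambda(s)w(s)=0$ twice, with the first factor fixed. This gives

$$w^\top\ddot\Lambda w=-2w^\top Y\dot w=2q_j(Y,w).$$

The left side is linear in $ww^\top$, and by (6) every $Y\in L^\perp$ comes from such a curve. Hence, for any vectors $w_s\in N_{j_s}$ and $u_t\in N_{i_t}$,

$$\sum_sw_sw_s^\top=\sum_tu_tu_t^\top\ \Longrightarrow\ \sum_sq_{j_s}(Y,w_s)=\sum_tq_{i_t}(Y,u_t)\quad\text{for all }Y\in L^\perp. \tag{7}$$

**Step 3: degeneration.** Suppose that some point of $\mathcal C$ does not split. Condition (4) says that $\dim\sum_{j\in J}N_j\le|J|$, which is Zariski closed on $\mathcal C$. The set $\mathcal C^*$ of points that do not split is therefore dense.

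For a positive diagonal matrix $D$, the map

$$(F,\Lambda)\mapsto(D^{-1}FD,\ D^{-1}\Lambda D^{-1})$$

preserves $\mathcal C^*$, sends $N_j$ to $DN_j$, and fixes $F=I$. Consider all limits of $(N_1,\dots,N_n)$ along sequences in $\mathcal C^*$ with $F\to I$. They form a nonempty compact subset of a product of Grassmannians, invariant under every $D$.

Apply $D=\operatorname{diag}(s^2,s^4,\dots,s^{2^n})$ to one such limit and let $s\to\infty$. Distinct Plücker coordinates are multiplied by distinct powers of $s$, so each subspace tends to a coordinate subspace. Hence there is a sequence in $\mathcal C^*$ along which

$$F\to I,\qquad N_j\to\mathbb R^{K_j},\qquad j\in K_j\subseteq\mathrm{fa}(j).$$

All limits below are along this sequence, and we discard finitely many terms when needed.

Put $P_j=\mathrm{fa}(j)\setminus K_j$, so that $W_j=N_j\oplus\mathbb R^{P_j}$. Let $\iota_j:\mathbb R^{K_j}\to N_j$ invert the coordinate projection. Then $\iota_je_a\to e_a$.

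The space $L$ has basis $f_j\circ\iota_je_a$, for $j\in[n]$ and $a\in K_j$. The limits $e_j\circ e_a$ are independent, so $L$ tends to their span $L_0$. By (6), $e_a\circ e_b\in L_0$ for $a,b\in K_j$. Thus

$$\text{any two distinct members of }K_j\text{ are adjacent in }G. \tag{8}$$

Let $G_0$ be the subgraph of $G$ with edges $a\to j$ for $a\in K_j\setminus\{j\}$.

**Step 4: $P_j$ is constant on each strong component of $G_0$.** Fix an edge $a\to j$ of $G_0$, and let $w=\iota_je_a$. By (6), the matrix

$$\Theta=ww^\top+\sum_{i\ne a}f_if_i^\top$$

lies in $L$, and it tends to $I$. We claim that there are $u_i\in N_i$ with $u_i\to e_i$ and $\sum_iu_iu_i^\top=\Theta$.

To see this, project $\sum_i(\iota_ig_i)(\iota_ig_i)^\top$ orthogonally onto $L_0$, where $g_i\in\mathbb R^{K_i}$. This defines quadratic maps of $(g_i)$ whose coefficients converge. The limiting map sends $(e_i)$ to $I$ and has invertible derivative there. The implicit function theorem, with the coefficients and the target as parameters, solves the projected equation with $g_i\to e_i$. Both sides of the unprojected equation lie in $L$ by (6), and the projection is injective on $L$. This proves the claim.

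By (7), for all $Y\in L^\perp$,

$$\sum_iq_i(Y,u_i)=q_j(Y,w)+\sum_{i\ne a}q_i(Y,f_i). \tag{9}$$

For $y=(y_{iv})\in\bigoplus_i\mathbb R^{P_i}$, let

$$Y_0(y)=\sum_i\sum_{v\in P_i}y_{iv}\,e_i\circ e_v .$$

Since there are no two-cycles, the positions $\{i,v\}$ are distinct, and $Y_0(y)\in L_0^\perp$. Let $Y(y)$ be the orthogonal projection of $Y_0(y)$ onto $L^\perp$. Then $Y\to Y_0$ as linear maps of $y$.

Let $U_1$ be the linear map $y\mapsto((Y(y)u_i)_{P_i})_i$. Let $U_2$ have block $(Y(y)w)_{P_j}$ in position $a$, and block $(Y(y)f_i)_{P_i}$ in each position $i\neq a$. Then $U_1\to I$ and $U_2$ converges. Equation (9) becomes

$$U_1^\top\Gamma U_1=U_2^\top\Gamma'U_2, \tag{10}$$

where $\Gamma=\operatorname{diag}(\Gamma_1,\dots,\Gamma_n)$, and $\Gamma'$ is $\Gamma$ with its $a$th block replaced by $\Gamma_j$.

The left side of (10) is invertible. So $U_2$ is injective, and $|P_a|\le|P_j|$. It follows that $|P_j|$ is constant on each strong component of $G_0$.

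Now let $a\to j$ lie inside a strong component. Then $U_2$ is square. Taking determinants in (10), with the empty determinant equal to one, gives

$$\frac{\det\Gamma_a}{\det\Gamma_j}=\left(\frac{\det U_2}{\det U_1}\right)^2. \tag{11}$$

This ratio is bounded along the sequence. Suppose that $P_a\ne P_j$, and pick $v\in P_a\setminus P_j$. The limit of $U_2$ annihilates the coordinate vector indexed by $(a,v)$, so the ratio tends to zero.

But $a\to j$ lies on a directed cycle of $G_0$. The ratios (11) along that cycle are all bounded, and their product is identically one. This is a contradiction, so $P_a=P_j$.

**Step 5: a splitting.** Let $J$ be a strong component of $G_0$ with no incoming edge in $G_0$. For $j\in J$ we have $K_j\subseteq J$, and $P_j$ equals a fixed set $P$. Since $v\notin P_v$ for every $v$, the set $P$ is disjoint from $J$. Thus $K_j=\mathrm{fa}(j)\cap J$. By (8), $G[J]$ has no unshielded collider. As $G$ has one, $J$ is proper.

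Let $U=\operatorname{span}\{f_i:i\in J\}\subseteq\mathbb R^{J\cup P}$. Since $F_{JJ}\to I$, the projection $U\to\mathbb R^J$ has an inverse $\sigma$, and $\sigma e_c\in e_c+\mathbb R^P$. By (3),

$$u^\top\Lambda e_p=0\qquad(u\in U,\ p\in P). \tag{12}$$

By (3) and (12), $\tilde\Lambda=\sigma^\top\Lambda\sigma$ is a stress of $F_{JJ}$ for the graph $G[J]$.

By (8), the space $T(F_{JJ})$ consists of matrices supported on the diagonal and the edges of $G[J]$. Since $F_{JJ}$ is regular, a dimension count shows that it contains all such symmetric matrices. Hence $\tilde\Lambda_{cc'}=0$ for $j\in J$ and $c,c'\in K_j$.

Together with (12), this gives $\sigma e_c\in N_j$ for every $c\in K_j$. Since $\dim N_j=|K_j|$, we get $N_j=\sigma\mathbb R^{K_j}\subseteq U$ for all $j\in J$. So the terms of our sequence split, contrary to the definition of $\mathcal C^*$. $\square$

### A.3 Proof of Theorem 1

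**Proof of Lemma 2.** Let $J$ and $J'$ be intersecting modules. Conditions 1 and 3 pass to the union through a common vertex. For Condition 2, let $a\to c\leftarrow b$ lie in the union, say with $c\in J$.

- If $a,b\in J$, they are adjacent by Condition 2.
- If exactly one of them is in $J$, the other is its parent by Condition 3.
- If neither is in $J$, both lie in $J'$ and are parents of a vertex of $J\cap J'$. So they are adjacent. $\square$

**Proof of Theorem 1.** We work with $(F,\tilde B)$, which is a smooth change of coordinates. Discard a null set so that every principal submatrix $F_{SS}$ is invertible and satisfies Lemma 3 for $G[S]$. Require also that it satisfy Theorem 2 whenever $G[S]$ has an unshielded collider. The further exceptional sets below are semialgebraic, so Fubini's theorem applies to them.

**(Part 1)** Consider an equivalent SCM on $G$. By Lemma 1, $F'=OF\in\mathcal F$. Moreover, there is a permutation $\tau$ of the confounders such that $O$ maps the $l$th column of $\tilde B$ into $\mathbb R^{\mathrm{ch}(\tau(l))}$.

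By Lemma 3(1), $O$ belongs to a finite set determined by $F$. For almost every $\tilde B$, we therefore have

$$O\mathbb R^{\mathrm{ch}(l)}\subseteq\mathbb R^{\mathrm{ch}(\tau(l))}\quad\text{for all } l.$$

Summing dimensions over $l$ gives equality. By Lemma 3(3), $\mathrm{ch}(l)=\mathrm{ch}(\tau(l))$. This proves the claim about labels, and shows that $O$ preserves each $\mathbb R^{\mathrm{ch}(l)}$.

Decompose $O$ into its smallest diagonal blocks. Let $S$ be a block with $|S|\ge2$. Then $O_{SS}$ preserves no nonzero proper coordinate subspace. Also, $F'_{SS}=O_{SS}F_{SS}$ obeys the zero restrictions of $G[S]$. We show that $S$ is a feedback module.

1. Suppose that $G[S]$ is not strongly connected. Then some nonempty proper $S_0\subset S$ has no parent in $S\setminus S_0$. The rows indexed by $S_0$ span $\mathbb R^{S_0}$ in both $F_{SS}$ and $F'_{SS}$. So $O_{SS}$ is block triangular, and hence block diagonal, a contradiction.
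2. By Theorem 2, $G[S]$ has no unshielded collider.
3. For a confounder $l$, the set $\mathrm{ch}(l)$ is a union of blocks, so it contains $S$ or is disjoint from it. For an observed $v\notin S$, put $S_v=\mathrm{ch}(v)\cap S$. Then $O_{SS}F_{Sv}\in\mathbb R^{S_v}$. The matrix $O_{SS}$ lies in a finite set determined by $F_{SS}$, while $F_{Sv}$ varies freely in $\mathbb R^{S_v}$. So for almost every $F$, $O_{SS}$ preserves $\mathbb R^{S_v}$. Hence $S_v$ is empty or equals $S$.

Thus every nontrivial block lies in some $J_i$. If $j$ is in no module, row $j$ of $O$ is $\pm e_j^\top$. The sign is positive because $F_{jj}$ and $F'_{jj}$ are. By (2), the equation of $X_j$ is unchanged.

**(Part 2)** For a maximal module $J$, let $\nu(J)$ count the matrices $F'_{JJ}$ on $G[J]$ with positive diagonal and $F_{JJ}'^\top F'_{JJ}=F_{JJ}^\top F_{JJ}$. By Part 1, an equivalent SCM is determined by one such matrix for each maximal module.

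Conversely, any such choices define orthogonal blocks $F'_{JJ}F_{JJ}^{-1}$. Complete them to $O$ by the identity. By Condition 3, each outside column of $F$, and each column of $\tilde B$, is either zero or unrestricted on the rows $J$. So (2) defines an SCM on $G$. The class therefore has $\prod_i\nu(J_i)$ members, and each factor is finite and positive.

It remains to show that $\nu(J)$ is even. Work on $G[J]$. By Condition 2, $\varphi$ maps $\mathcal F$ into the space $\mathcal S$ of symmetric matrices supported on the diagonal and the edges. These two spaces have the same dimension, and $\varphi$ is proper.

Let $\mathcal Z\subset\mathcal F$ be the set of matrices with a zero row. Every vertex has a parent, so $\mathcal Z$ has codimension at least two. Hence $\varphi(\mathcal Z)$ is a closed semialgebraic set of codimension at least two, and $\mathcal S'=\mathcal S\setminus\varphi(\mathcal Z)$ is connected.

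Changes of row signs act freely on $\varphi^{-1}(\mathcal S')$. So $\varphi$ induces a proper smooth map from the quotient manifold to $\mathcal S'$. By the invariance of the mod-two degree, the number of preimages has the same parity at all regular values. The matrix $-I\in\mathcal S'$ has no preimage, so that parity is even.

The matrix $\varphi(F_{JJ})$ is invertible, so it lies in $\mathcal S'$. By Lemma 3(1) it is a regular value, and its preimages in the quotient are counted by $\nu(J)$. Hence $\nu(J)$ is even.

**(Part 3)** Let $p\to j$ be an edge inside a maximal module $J$. Choose a directed cycle of $G[J]$ through it, and write $z^-$ for the predecessor of $z$ on the cycle. Define matrices $F_\alpha$ and $F'_\alpha$ on $G[J]$ with rows

$$e_z-\alpha e_{z^-}\qquad\text{and}\qquad\alpha e_z-e_{z^-},$$

respectively, for $z$ on the cycle. For all other $z$, both have row $e_z$. Direct computation gives $\varphi(F_\alpha)=\varphi(F'_\alpha)$.

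Since $F_0=I$, the matrix $F_\alpha$ is regular for all but finitely many $\alpha$. The same holds for $F'_\alpha$, which is a row scaling of $F_{1/\alpha}$. Fix $\alpha>1$ for which both are regular.

By the inverse function theorem, every $F_{JJ}$ near $F_\alpha$ has a partner near $F'_\alpha$ in the same fiber. The two coefficients of $p\to j$ are near $\alpha$ and $1/\alpha$. The two values of $C_{jj}$ are near $1$ and $1/\alpha$. The construction in Part 2 extends the partner to an equivalent SCM on $G$.

Finally, take an outside parent of $J$, observed or confounding. Let $b\in\mathbb R^J$ be its column in $F$ or $\tilde B$. Up to a common sign, its two coefficients in the equation of $X_j$ are

$$b_j/F_{jj}\qquad\text{and}\qquad(O_{JJ}b)_j/F'_{jj}.$$

The $j$th rows of $F_{JJ}$ and $F'_{JJ}$ are not proportional, so row $j$ of $O_{JJ}$ is not a multiple of $e_j^\top$. The two coefficients therefore differ for all $b$ outside a hyperplane. $\square$

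### A.4 Remaining proofs

**Proof of Corollaries 1–3.** Corollary 1 follows from Part 2 of Theorem 1.

A module contains a directed cycle, and all its members have the same confounding parents. This gives Corollary 2.

For Corollary 3, the proof of Part 1 shows that $O$ acts as the identity on the coordinates in $S$. The equations that survive the intervention in the two SCMs thus differ by the orthogonal matrix $O_{S^cS^c}$, which preserves the law of $Z_{S^c}$. So one intervened system is uniquely solvable exactly when the other is, and then their solutions have the same law. $\square$

**Proof of Proposition 2.** Call an edge *internal* if both its ends lie in one maximal module. We first show by induction that no internal edge is ever marked.

Suppose that $a\to c$ is internal and $b\to c$ with $b\neq a$. Then $a$ and $b$ are adjacent by Condition 2 or 3, so Step 1 marks no internal edge. By Condition 1, neither does rule (a).

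In rule (b), the marked edge $v\to a$ is not internal. There are two cases.

- If $v\to j$ exists and were internal to $J$, then $a\notin J$. Condition 3 would give $a\to v$, a two-cycle.
- If $v\to j$ is absent and $a\to j$ were internal to $J$, then $v\notin J$. Condition 3 would give $v\to j$.

So in both cases the newly marked edge is not internal. Every maximal module therefore lies in a returned set.

Conversely, let $J$ be a returned set, and let $P_j$ be the set of parents of $j$ along marked edges. By rule (b), $P_a\subseteq P_j$ for every unmarked edge $a\to j$. So $P_j$ is a constant set $P$ on $J$. It is disjoint from $J$, because $v\notin P_v$.

By rule (a), no unmarked edge enters $J$. Hence all members of $J$ have the same outside parents, namely $P$. All edges of $G[J]$ are unmarked, so by Step 1 there is no unshielded collider in $G[J]$. Thus $J$ is a feedback module, and by the first half of the proof it is maximal.

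Each pass takes polynomial time, and every pass except the last marks a new edge. $\square$
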